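# The price of coexisting multiplicative and additive distortions in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study partial linear regression when the response and the covariates are rescaled and shifted by unknown functions of an observed confounder. We ask whether the two distortions together can be harder to remove than either one alone, and show that they can. The confounder is $d$-dimensional with an unrestricted distribution. The additive and multiplicative distortions are Hölder of orders $\alpha,\gamma\in(0,1]$, with minimum $s$ and maximum $\bar s$. The latent variables have bounded fourth moments and bounded densities, and means bounded away from zero if $\alpha>2\gamma$. With only the rougher distortion, the minimax rate for the regression coefficients is $n^{-e}$, where $e=\min\{1/2,4s/(d+4s)\}$. With both, we attain $n^{-r}$, where

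$$r=\min\Big\{e,\ \frac1d\max\Big(2s,\frac{4s\bar s}{2s+\bar s}\Big)\Big\}.$$

This exponent is optimal if $\alpha\le3\gamma$ or $\alpha\ge d/2$, even when the confounder's density lies between $3/4$ and $4/3$. It is smaller than $e$ exactly when $s<d/4$ and $\bar s<d/2$. The loss disappears if the conditional mean of every distorted variable varies with the covariate in the nonparametric part of the model.

**AMS subject classifications:** Primary 62G05; secondary 62C20, 62G20.

**Keywords and phrases:** Distortion measurement errors, calibration, minimax rate, rough design, close pairs.

## 1. Introduction

Measurements are often altered by a recorded variable, such as body size, that is not itself of interest. Zhang [15] describes this situation by the model

$$
\begin{cases}
Y=X^{\mathrm T}\beta_0+g(Z)+\epsilon,\\
\widetilde Y=\phi_M(U)Y+\phi_A(U),\\
\widetilde X=\psi_M(U)X+\psi_A(U).
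\end{cases}\tag{1.1}
$$

Here $X\in\mathbb R^p$, $Z$ is scalar, $E(\epsilon\mid X,Z)=0$, and $\psi_M$ is diagonal. The confounder $U$ is independent of $(X,Y,Z)$. It is scalar in [15], and we allow $U\in[0,1]^d$. The multiplicative distortions have mean one and the additive distortions have mean zero. We observe $n$ independent copies of $(\widetilde Y,\widetilde X,Z,U)$.

Distortion models go back to Şentürk and Müller [11]. A purely multiplicative distortion can be calibrated through conditional means [2] or conditional absolute means [3, 18]. Partial linear models with one kind of distortion were treated in [7, 17]. When both kinds are present, [15, 16] calibrate through conditional means and variances.

For three times differentiable distortions and a Lipschitz density of $U$, Theorems 2.1 and 6.1 of [15] show that the additive distortion is free: the variance-calibrated estimator has the same limit with or without it. That paper also notes that the absolute mean calibration fails once an additive distortion is admitted. These two findings suggest a question. *Does the coexistence of the two distortions only call for a different calibration, or does it make the problem harder than it is with either one?*

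Let $\alpha$ and $\gamma$ be the Hölder orders of the additive and multiplicative distortions. Put $s=\min(\alpha,\gamma)$, $\bar s=\max(\alpha,\gamma)$ and

$$
e(t)=\min\Big\{\frac12,\frac{4t}{d+4t}\Big\},\qquad
r=\min\Big\{e(s),\ \frac1d\max\Big(2s,\frac{4s\bar s}{2s+\bar s}\Big)\Big\}.\tag{1.2}
$$

Under conditions (C1)–(C4) below, which do not restrict the law of $U$, the minimax exponents for $\beta_0$ are as follows.

| Distortions | Minimax exponent |
|---|---|
| Additive only | $e(\alpha)$ |
| Multiplicative only | $e(\gamma)$ |
| Both, with $\alpha\le3\gamma$ or $\alpha\ge d/2$ | $r$ |
| Both, with every conditional mean varying in $Z$ | $e(s)$ |

The third row is the main result. For example, let $d=1$, $\alpha=1/8$ and $\gamma=1/4$. The exponent is $1/2$ with the multiplicative distortion alone, $1/3$ with the additive distortion alone, and $1/4$ with both. For Lipschitz distortions, there is a loss in every dimension $d\ge5$.

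The closest results concern variance estimation. For a constant variance, the exponent $2s$ arises on a one-dimensional grid [13]. Under random design, close pairs improve it to $e(s)$ [10, 12], and this is exact for $s\le1$ even with a rough design density [1]. The case $s>1$ is studied in [1, 4]. Our first row is essentially this known result, and our estimators borrow the use of close pairs. Rates involving two smoothness orders are obtained in [12] for a whole variance function. Rough designs are also known to slow the estimation of conditional treatment effects [5] and of an expected conditional covariance [9].

Our lower bounds draw on moment matching [1, 6, 13, 14]. To our knowledge, the interaction between the two distortions is new, as are the harmonic mean $4s\bar s/(2s+\bar s)$ in the exponent and the removal of the loss by $Z$.

Section 2 constructs the estimator and gives its rate and the lower bound. Section 3 compares these with the single distortion scenarios. Section 4 calibrates through $Z$. The proofs are in the appendix.

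## 2. Estimation method and asymptotic results

### 2.1. Calibration by close pairs

Write $W=(X^{\mathrm T},Y)^{\mathrm T}$, and collect the distortions in vectors $a$ and $b$, so that

$$\widetilde W_j=b_j(U)W_j+a_j(U),\qquad j=1,\dots,p+1.$$

Let $\mu=E(W)$, let $\Gamma=\mathrm{Var}(W)$, and let $\hat\mu$ be the sample mean of $\widetilde W$. In constructing estimators for $d=1$, we replace a Hölder order above $1/2$ by $1/2$. This changes no exponent in (1.2), and it ensures that $\bar s\le d/2$.

Take a surjection $\mathcal H:[0,1]\to[0,1]^d$ with $|\mathcal H(t)-\mathcal H(t')|\le C|t-t'|^{1/d}$ [8], and put $T=\min\mathcal H^{-1}(U)$. For $d=1$, take $T=U$. Sort the sample by $T$, breaking ties by index, and form $N=\lfloor n/m\rfloor$ consecutive groups of size $m\ge2$.

In group $l$, select the two observations whose $T$-values are closest. Denote them by $(\widetilde W_l,U_l)$ and $(\widetilde W_l',U_l')$. Indices $l$ are read modulo $N$, and $\langle\cdot\rangle$ denotes an average over $l$. Define

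$$
D_l=\widetilde W_l-\widetilde W_l',\qquad
\bar b_l=\frac{b(U_l)+b(U_l')}2,\qquad
B_{jk}=\langle\bar b_{lj}\bar b_{lk}\rangle,
$$

and define $\bar a_l$ in the same way as $\bar b_l$. Differencing nearly removes $a$, so $\langle D_{lj}D_{lk}\rangle/2$ is close to $\Gamma_{jk}B_{jk}$. It remains to estimate $B_{jk}$.

- If $\alpha\le2\gamma$, use
$$
\hat B_{jk}=\frac{\langle|D_{lj}D_{l+1,k}|+|D_{l+1,j}D_{lk}|\rangle}{2\langle|D_{lj}|\rangle\langle|D_{lk}|\rangle}.\tag{2.1}
$$

- If $\alpha>2\gamma$, let $P_l=(\widetilde W_l+\widetilde W_l')/2$ and $\hat\lambda_j=\langle P_{lj}\rangle/\langle|D_{lj}|\rangle$. Estimate the additive distortion by $A_{lj}=P_{lj}-\hat\lambda_j|D_{lj}|$. With $V_l=\widetilde W_l-A_{l+1}$ and $V_l'=\widetilde W_l'-A_{l+2}$, use
$$
\hat B_{jk}=\frac{\langle V_{lj}V_{lk}'+V_{lj}'V_{lk}\rangle}{2\hat\mu_j\hat\mu_k}.\tag{2.2}
$$

Take $m=2$ if $\bar s\le2s$, and $m=\lceil n^{(\bar s-2s)/(\bar s+2s)}\rceil$ otherwise.

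### 2.2. A profile least squares estimator

As observed in [15], $S(z)=E(W\mid Z=z)$ equals $E(\widetilde W\mid Z=z)$. Hence $\Lambda=\mathrm{Var}\{S(Z)\}$ needs no calibration. Let $\widetilde W_{[i]}$ be the observations sorted by $Z$, and set

$$
\hat\Lambda=\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}\widetilde W_{[2i-1]}\widetilde W_{[2i]}^{\mathrm T}-\hat\mu\hat\mu^{\mathrm T},
\qquad
\hat\Gamma_{jk}=\frac{\langle D_{lj}D_{lk}\rangle}{2\hat B_{jk}}.
$$

The matrix $\Sigma=\Gamma-\Lambda$ satisfies $\beta_0=\Sigma_{XX}^{-1}\Sigma_{XY}$. With $\hat\Sigma=\hat\Gamma-\hat\Lambda$, our estimator is

$$\hat\beta=\hat\Sigma_{XX}^{-1}\hat\Sigma_{XY}.\tag{2.3}$$

We set it to zero if any of these expressions is undefined.

### 2.3. Asymptotic results

Fix $p$, $d$, orders $\alpha,\gamma\in(0,1]$, and a sufficiently large constant $M$. Distances are in the maximum norm. Let $\mathcal P$ be the class of models (1.1) that satisfy the following conditions for every $j$.

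**(C1)** $U\in[0,1]^d$ is independent of $(W,Z)$. Also $Ea_j(U)=0$, $Eb_j(U)=1$, $b_j\ge1/M$, and
$$|a_j(u)-a_j(u')|\le M|u-u'|^\alpha,\qquad |b_j(u)-b_j(u')|\le M|u-u'|^\gamma.$$

**(C2)** $E(W_j^4\mid Z)\le M$, $W_j$ has a density bounded by $M$, and $\lambda_{\min}(\Sigma_{XX})\ge1/M$.

**(C3)** $Z\in[0,1]$, and $S_j$ is Lipschitz with constant $M$.

**(C4)** If $\alpha>2\gamma$, then $|\mu_j|\ge1/M$.

Condition (C4) is the usual requirement for conditional mean calibration, and only (2.2) uses it. All $O_P$ bounds are uniform over the class concerned.

**Theorem 2.1.** *Over $\mathcal P$, we have $\hat\beta-\beta_0=O_P(n^{-r})$.*

**Theorem 2.2.** *Suppose that $\alpha\le3\gamma$ or $\alpha\ge d/2$. For every $\eta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P\big(|\check\beta-\beta_0|>n^{-r-\eta}\big)\ge\frac14,
$$

*where the infimum is over all estimators. This remains true if $U$ must have a density with values in $[3/4,4/3]$.*

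**Remark.** The harmonic mean has a simple interpretation. Pairs at distance $h$ suppress the rougher distortion up to an error $h^{2s}$. There are about $n^2h^d$ such pairs, and they favor places where the design is dense. The normalizations in (C1), however, refer to the whole population. Carrying them over to the pairs costs $(n^2h^d)^{-\bar s/d}$, and balancing the two errors gives the last term in (1.2).

**Remark.** We do not determine the exponent when $3\gamma<\alpha<d/2$. There it lies between $r$ and $\min\{e(\gamma),4\alpha/(5d)\}$. This follows from Theorem 3.1 and from Theorem 2.2 applied with orders $(\alpha,\alpha/3)$. The design densities used in Theorem 2.2 are rough, and we do not claim the same loss for smooth densities.

## 3. Comparison for single distortion scenarios

Let $\mathcal P_A$ and $\mathcal P_M$ be the subclasses of $\mathcal P$ with $b\equiv1$ and $a\equiv0$, respectively. In each, a single observation provides a statistic $V_j$ with

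$$E(V_j\mid U)=c_jb_j(U),\tag{3.1}$$

where $c_j$ is bounded away from zero. In $\mathcal P_A$, take $V_j=1$. In $\mathcal P_M$, take $V_j=|\widetilde W_j|$, as in [3, 18].

Let $V_l,V_l'$ be the values of these statistics in pair $l$, and let $\bar V$ be their mean over the whole sample. In (2.3), use

$$
\hat B_{jk}=\frac{\langle V_{lj}V_{lk}'+V_{lj}'V_{lk}\rangle}{2\bar V_j\bar V_k},
\qquad
m=\max\{2,\lceil n^{(d-4s)/(d+4s)}\rceil\}.\tag{3.2}
$$

Here $s$ stands for $\alpha$ in $\mathcal P_A$ and for $\gamma$ in $\mathcal P_M$.

We call $\rho_n$ the *minimax rate* over a class if some estimator has error $O_P(\rho_n)$ and, for some $c>0$, the bound in Theorem 2.2 holds over that class with threshold $c\rho_n$.

**Theorem 3.1.** *The minimax rates over $\mathcal P_A$ and $\mathcal P_M$ are $n^{-e(\alpha)}$ and $n^{-e(\gamma)}$. They are attained by (3.2), and the lower bounds hold with $U$ uniform.*

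Comparing the exponents in (1.2) answers our question.

**Corollary 3.2.** *Suppose that $\alpha\le3\gamma$ or $\alpha\ge d/2$. The minimax exponent over $\mathcal P$ is strictly smaller than those over both $\mathcal P_A$ and $\mathcal P_M$ if and only if $s<d/4$ and $\bar s<d/2$.*

**Remark.** For all $\alpha$ and $\gamma$, Theorems 2.1 and 3.1 show that root-$n$ estimation over $\mathcal P$ is possible exactly when $s\ge d/4$. The estimator then has $m=2$ and no tuning parameter.

## 4. Calibration through the undistorted covariate

The partial linear model offers another source of (3.1), which survives an additive distortion:

$$\mathrm{Cov}\{\widetilde W_j,1(Z\le z)\mid U\}=b_j(U)\,\mathrm{Cov}\{W_j,1(Z\le z)\}.$$

Let $\mathcal P_Z$ be the subclass of $\mathcal P$ in which $\mathrm{Var}\{S_j(Z)\}\ge1/M$ for every $j$. Put $k_0=\lceil2M^3\rceil$. Choose $\hat z_j\in\{0,1/k_0,\dots,1\}$ to maximize the absolute sample covariance of $\widetilde W_j$ and $1(Z\le z)$. With $\hat F_Z$ the empirical distribution function of $Z$, set

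$$V_j=\widetilde W_j\{1(Z\le\hat z_j)-\hat F_Z(\hat z_j)\}.\tag{4.1}$$

**Theorem 4.1.** *For all $\alpha,\gamma\in(0,1]$, the minimax rate over $\mathcal P_Z$ is $n^{-e(s)}$. It is attained by (3.2) with (4.1).*

**Remark.** When $\alpha\le\gamma$, the lower bound of Theorem 2.2 holds even if the variance condition defining $\mathcal P_Z$ is imposed on every variable except $X_1$. One covariate unrelated to $Z$ is therefore enough to produce the full loss.

## Appendix A: Proofs

Constants $C$ do not depend on $n$ or on the member of $\mathcal P$.

### A.1. Three technical lemmas

Let $E_U$ denote expectation given all the confounders. Let $\ell_l$ be the distance between the $T$-values in pair $l$, and let $x_l$ be the range of the $T$-values in groups $l,l+1,l+2$. Put $G_j=E|W_j-W_j'|$, where $W'$ is an independent copy of $W$. By (C2), $G_j\ge1/(4M)$.

**Lemma A.1.** *Assume (C1)–(C3), $\bar s\le d/2$ and $N\ge3$.*

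*(a) For $0<c\le1$, we have $\langle x_l^c\rangle\le(5/N)^c$ and $\langle\ell_l^c\rangle=O_P\{(nm)^{-c}\}$.*

*(b) We have $\langle\bar a_{lj}\rangle=O_P(N^{-\alpha/d})$ and $\langle\bar b_{lj}\rangle-1=O_P(N^{-\gamma/d})$. Both are $O_P(n^{-1/2})$ if $m=2$.*

*(c) We have*
$$
E_U|D_{lj}|=G_j\bar b_{lj}+O(\ell_l^{2s/d}),\qquad
\tfrac12E_U(D_{lj}D_{lk})=\Gamma_{jk}\bar b_{lj}\bar b_{lk}+O(\ell_l^{2s/d}).
$$

*Proof.* (a) The first bound follows from $\sum x_l\le5$ and Jensen's inequality.

For the second, take $k\ge2$ independent, identically distributed points in an interval of length $R$, and divide the interval into $K$ equal parts. By Maclaurin's inequality, the chance that the points occupy different parts is largest when the parts are equally likely. It is therefore at most $\exp\{-k(k-1)/(2K)\}$. Taking $K=\lceil1/x\rceil$ and integrating over $x\in(0,1]$ shows that the smallest gap has mean at most $4R/\{k(k-1)\}$.

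Represent the $T$-values as quantile transforms of uniform variables, and condition on every $m$th uniform order statistic. The other $m-1$ values in group $l$ are then the order statistics of independent, identically distributed points. They lie in an interval of length $R_l$ that contains the group, and $\sum R_l\le1$. Thus $E\sum\ell_l\le C/m^2$, a bound that is trivial for $m=2$. Jensen's inequality completes (a).

(b) The mean of $a_j$ over group $l$ differs from $\bar a_{lj}$ by at most $Cx_l^{\alpha/d}$, and by zero if $m=2$. Ungrouped observations contribute $O(m/n)$. The sample mean of $a_j(U)$ is $O_P(n^{-1/2})$. The argument for $b_j$ is the same.

(c) Dropping indices, write
$$D=\bar b(W-W')+\varrho,\qquad \varrho=a-a'+(b-b')(W+W')/2.$$
Then $|\varrho|\le\iota(1+|W|+|W'|)$ with $\iota=C\ell^{s/d}$. Exchanging $W$ and $W'$ preserves $\varrho$ and reverses $W-W'$. The cross terms in $E_U(D_jD_k)$ therefore vanish, which proves the second formula.

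The same exchange gives $E_U\{\varrho\,\mathrm{sign}(W-W')\}=0$. Hence
$$\big|E_U|D|-\bar bG\big|\le2E_U\big[|\varrho|\,1\{\bar b|W-W'|\le|\varrho|\}\big].$$
If $M\iota\le1/2$, then on the indicated event both $|W-W'|$ and $|\varrho|$ are at most $C\iota(1+|W|)$. Since $W'$ has a bounded density, the right side is $O(\iota^2)$. If $M\iota>1/2$, it is $O(\iota)=O(\iota^2)$. ∎

Fix an integer $J\ge3$. The *moment vector* of a random $\xi\in\mathbb R^2$ is $q=(E\xi_1^i\xi_2^j)_{i+j<J}$. Let $q^0$ be the moment vector of $N(0,I_2)$.

**Lemma A.2.** *There are a ball $\mathcal N$ around $q^0$ in $\{q:q_{00}=1\}$ and a bounded Lipschitz map $\Xi:[0,1]^2\times\mathcal N\to\mathbb R^2$ such that $\Xi(\upsilon,q)$ has moment vector $q$ when $\upsilon$ is uniform.*

*Proof.* On $[-A,A]^2$, seek a density $\varphi(1+P)$, where $\varphi$ is the standard normal density and $P$ is a polynomial of degree below $J$. The moment equations are linear in $P$. Their Gram matrix has a nonsingular limit as $A\to\infty$, and their right side is $q-q^0+O(e^{-A^2/4})$. Thus, on the square,
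$$|P|\le CA^J(|q-q^0|+e^{-A^2/4}).$$
Choose $A$ and then $\mathcal N$ to make this at most $1/2$.

Let $\Xi$ apply the marginal quantile function of the first coordinate and then the conditional quantile function of the second. The density is bounded below and is smooth in its argument and in $q$. The implicit function theorem shows that $\Xi$ is Lipschitz. ∎

The lower bounds use two constructions. Each consists of a density $F$ for a pair $W^0=(X^0,Y^0)$ with $E(Y^0\mid X^0)=X^0$, two groups of affine maps, and a constant $c_*$.

**Case I (rough additive distortion).** Let $X^0\sim N(1,1)$, and let $Y^0-X^0$ be an independent standard normal variable. Put $c_*=1$ and
$$\mathsf R_\xi(x,y)=(x+\xi_1,y+\xi_2),\qquad \mathsf K_t(x,y)=(e^{-t}x,y).$$

**Case II (rough multiplicative distortion).** Let $1/X^0$ be standard gamma with shape 6, and let $Y^0/X^0$ be an independent standard exponential variable. Thus $F\propto x^{-8}e^{-(1+y)/x}$ for $x,y>0$, and $EX^0=1/5$. Put $c_*=5$ and
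$$\mathsf R_\xi(x,y)=(e^{\xi_1}x,e^{\xi_2}y),\qquad \mathsf K_t(x,y)=(x+t,y).$$

These maps act on densities by change of variables. Write $\|f\|=\int(1+|x|+|y|)|f|$. The next lemma says that, in a single observation, a random distortion of one kind can conceal a deterministic distortion of the other kind.

**Lemma A.3.** *In either case there is a constant $\kappa>0$ with the following property. For every small $\delta>0$ there is a path $q:[0,1]\to\mathcal N$, Lipschitz uniformly in $\delta$, such that for $\upsilon$ uniform and independent of $W^0$ the random maps*
$$\Psi_t=\mathsf K_{\kappa\delta^2t}\,\mathsf R_{\delta\Xi(\upsilon,q(t))}$$
*satisfy, uniformly in $t$,*
$$\|F^t-F^0\|\le C\delta^J,\qquad E(b_Y^0-b_X^0)=c_*\kappa\delta^2t+O(\delta^3).\tag{A.1}$$
*Here $F^t$ is the density of $\Psi_t(W^0)$, and $b_X^0,b_Y^0$ are the two multipliers of $\Psi_t$.*

*Proof.* Let $F_{ij}=\partial_{\xi_1}^i\partial_{\xi_2}^j\mathsf R_\xi F|_{\xi=0}$. Let $\mathcal M_k$ consist of the products of $F$ with polynomials of degree at most $k$. The polynomial variables are $(x,y)$ in Case I and $(1/x,y/x)$ in Case II.

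The two generators of $\mathsf R$ multiply the leading term of such a polynomial by two independent linear forms. In Case I these come from the normal score. In Case II they are $-(1+y)/x$ and $y/x$. Consequently $\{F_{ij}:i+j\le k\}$ is a basis of $\mathcal M_k$.

The generator $\mathcal G$ of $\mathsf K$ is $1+x\partial_x$ in Case I and $-(1/x)\,x\partial_x$ in Case II. In both cases,
$$\mathcal G\mathcal M_k\subset\mathcal M_{k+2}.\tag{A.2}$$

All these functions have finite norm and are smooth along both groups. For bounded parameters, the groups act boundedly in the norm. Taylor's formula with integral remainder therefore applies. For $\xi$ with moment vector $q$ and with values in a fixed bounded set, it gives
$$
E\,\mathsf R_{\delta\xi}F=\mathcal T(q)+O(\delta^J),\qquad
\mathcal T(q)=\sum_{i+j<J}\frac{\delta^{i+j}q_{ij}}{i!\,j!}F_{ij}.\tag{A.3}
$$

Expand $\mathsf K_{-\kappa\delta^2t}\mathcal T(q^0)$ to order $J$ in $\kappa\delta^2t$. By (A.2), each term $\delta^{i+j+2k}\mathcal G^kF_{ij}$ is a combination of the functions $\delta^{i'+j'}F_{i'j'}$ with bounded coefficients. For $k\ge1$ it has no $F_{00}$ component, because it integrates to zero, as do all the other basis functions. Terms with $i'+j'\ge J$ are $O(\delta^J)$. Hence
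$$\mathsf K_{-\kappa\delta^2t}\mathcal T(q^0)=\mathcal T(q(t))+O(\delta^J)$$
for a polynomial path with $q(0)=q^0$, $q_{00}(t)=1$ and $|q'(t)|\le C\kappa$.

For small $\kappa$ this path stays in $\mathcal N$. Applying $\mathsf K_{\kappa\delta^2t}$ and using (A.3) gives $F^t=\mathcal T(q^0)+O(\delta^J)$. This proves the first claim.

The second claim is immediate in Case I. In Case II, the two multipliers have the same mean at $t=0$, up to $O(\delta^J)$. Compare the first moments of $F^t$ and $F^0$. Up to $O(\delta^J)$, the mean of $b_Y^0$ does not change with $t$, while the mean of $b_X^0$ decreases by $\kappa\delta^2t/EX^0$. ∎

### A.2. Proof of Theorem 2.1

**Step 1.** Given the $Z$-values, the summands of $\hat\Lambda$ are independent and have bounded variances. By (C3), their average conditional mean differs from $n^{-1}\sum S(Z_i)S(Z_i)^{\mathrm T}$ by $O(1/n)$. Thus $\hat\Lambda-\Lambda=O_P(n^{-1/2})$.

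Given the confounders, each average over pairs used below has variance $O(1/N)$. Indeed, its summands have bounded second moments and are independent at cyclic distances greater than two. Put
$$\varepsilon_m=N^{-1/2}+(nm)^{-2s/d}.$$
Lemma A.1 gives
$$
\tfrac12\langle D_{lj}D_{lk}\rangle=\Gamma_{jk}B_{jk}+O_P(\varepsilon_m),\qquad
\langle|D_{lj}|\rangle=G_j\langle\bar b_{lj}\rangle+O_P(\varepsilon_m).\tag{A.4}
$$
We have $B_{jk}\ge M^{-2}$ and $\lambda_{\min}(\Sigma_{XX})\ge1/M$. So whenever $\hat B-B=O_P(\rho)$ and $\varepsilon_m+\rho\to0$,
$$\hat\beta-\beta_0=O_P(\varepsilon_m+\rho).\tag{A.5}$$

**Step 2.** Consider (2.1). Summing cyclically,
$$
\langle\bar b_{lj}\bar b_{l+1,k}+\bar b_{l+1,j}\bar b_{lk}\rangle
=2B_{jk}-\langle(\bar b_{l+1,j}-\bar b_{lj})(\bar b_{l+1,k}-\bar b_{lk})\rangle.
$$
The last average is $O(N^{-2\gamma/d})$. By Lemma A.1, the numerator of (2.1) is $2G_jG_kB_{jk}+O_P(\varepsilon_m+N^{-2\gamma/d})$. Apply (A.4) and Lemma A.1(b) to the denominator. This gives
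$$\hat B-B=O_P(\varepsilon_m+N^{-\gamma/d}),$$
and $\hat B-B=O_P(\varepsilon_2)$ when $m=2$.

**Step 3.** Consider (2.2), and put $\rho=\varepsilon_m+N^{-\alpha/d}$. Since $E_UP_{lj}=\bar a_{lj}+\mu_j\bar b_{lj}$, Lemma A.1(b) and (A.4) give $\hat\lambda_j=\mu_j/G_j+O_P(\rho)$.

The numerator of (2.2) is a quadratic polynomial in $\hat\lambda$ with $O_P(1)$ coefficients. We may therefore replace $\hat\lambda_j$ by $\mu_j/G_j$ at a cost of $O_P(\rho)$. After this replacement, $V_l$ and $V_l'$ are conditionally independent, and
$$E_UV_{lj}=\mu_jb_j(U_l)+O(x_l^{\alpha/d}+\ell_{l+1}^{2s/d}).$$
The analogous formula holds for $V_{lj}'$. Moreover,
$$b_j(U_l)b_k(U_l')+b_j(U_l')b_k(U_l)=2\bar b_{lj}\bar b_{lk}+O(\ell_l^{2s/d}).\tag{A.6}$$
The numerator is thus $2\mu_j\mu_kB_{jk}+O_P(\rho)$, and (C4) gives $\hat B-B=O_P(\rho)$.

**Step 4.** If $\bar s\le2s$, then (A.5) gives the rate $n^{-1/2}+n^{-2s/d}\asymp n^{-r}$. Otherwise, since $\bar s\le d/2$, it gives
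$$(m/n)^{\bar s/d}+(nm)^{-2s/d}\asymp n^{-4s\bar s/\{d(2s+\bar s)\}}=n^{-r}.\qquad∎$$

### A.3. Proof of Theorem 2.2

If $s\ge d/4$ or $\bar s\ge d/2$, then $r=e(s)$ and the result follows from the lower bounds in Section A.4. So assume $s<d/4$, $\bar s<d/2$, $\alpha\le3\gamma$ and $\eta\le1$. Use Case I if $\alpha\le\gamma$, and Case II otherwise. Put
$$\theta=\min(1,2s/\bar s),\qquad h=n^{-(2+\eta)/\{d(1+\theta)\}},\qquad \delta=h^s/\log n.$$
Choose $H\asymp h^\theta$ with $H\ge8h$ and $1/H$ an integer. Since $r=4s/\{d(1+\theta)\}$,
$$n^2H^dh^d\asymp n^{-\eta},\qquad nh^d\le n^{-\eta/2},\qquad n^{-r-\eta}=o(\delta^2).\tag{A.7}$$
Fix an integer $L>6/\eta$, and fix $J$ so large that $n\delta^J\to0$.

**Step 1: a random field.** For $j\in\mathbb Z^d$, call $Q_j=h(j+[-1/2,3/2)^d)$ a *cube*. Every point lies in exactly $2^d$ cubes. Let $\chi_j$ be a $C/h$-Lipschitz function that equals one on $h(j+[0,1]^d)$ and vanishes outside $Q_j$. With independent uniform vectors $\vartheta_j\in[0,1]^2$, define coordinatewise
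$$\upsilon(u)=2\,\mathrm{dist}\Big(\sum_j\chi_j(u)\vartheta_j,\ \mathbb Z\Big).\tag{A.8}$$
This field is $C/h$-Lipschitz. Each $\upsilon(u)$ is uniform on $[0,1]^2$, because some $\chi_j(u)$ equals one. Its restrictions to sets of points that share no cube are independent.

Divide $[0,1]^d$ into *cells* of side $H$. Assign each cube that meets $[0,1]^d$ to a cell that it meets. Fix a nonzero Lipschitz function $0\le\omega\le1$ supported in $(1/4,3/4)^d$, and let $\omega_k$ be its rescaled copy on cell $k$. A cube containing a point where $\omega_k>0$ is necessarily assigned to cell $k$.

**Step 2: two priors.** Choose $L+1$ distinct points in $[(3/4)^{1/2^d},1]$. Let $\sigma_0$ be the uniform law on them, with mean $\bar\zeta$. By the Vandermonde theorem, there is a signed measure $\sigma_1$ on these points with mass one, first moment $\bar\zeta$, and zero moments of orders $2,\dots,L$. For some $\tau_*>0$, the measure
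$$\sigma_\tau=(1-\tau)\sigma_0+\tau\sigma_1$$
is a probability for all $\tau\in[0,\tau_*]$.

Lagrange interpolation provides finitely many nodes $\tau^{(i)}\in[0,\tau_*]$ and weights $\nu_i$ such that
$$\sum_i\nu_iP(\tau^{(i)})=P(1)\qquad\text{whenever }\deg P\le2^dL.\tag{A.9}$$
Put $\nu=\sum|\nu_i|$, which does not depend on $n$.

Give the cells independent labels $(\tau_k,v_k)$ as follows. Draw $i$ with probability $|\nu_i|/\nu$, and set $\tau_k=\tau^{(i)}$. Under prior 1, set $v_k=1(\nu_i>0)$. Under prior 0, set $v_k=1(\nu_i<0)$. Since $\sum\nu_i=1$, the two probabilities of $v_k=1$ differ by $1/\nu$.

Given the labels, draw $\zeta_j\sim\sigma_{\tau_k}$ independently for the cubes assigned to each cell $k$. All these variables are independent of the field (A.8). Define
$$\pi(u)=\prod_{j:u\in Q_j}\zeta_j,\qquad t(u)=\sum_kv_k\omega_k(u).$$
Let $U$ have density $\pi/\int\pi$, which lies in $[3/4,4/3]$. At $U=u$, distort $W^0$ by the map $\Psi_{t(u)}$ of Lemma A.3, with $\upsilon=\upsilon(u)$. Write this map coordinatewise as $w\mapsto b^0(u)w+a^0(u)$.

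**Step 3: the models belong to $\mathcal P$.** For a fixed realization, put $a^*=Ea^0(U)$ and $b^*=Eb^0(U)$. The same observations arise from
$$
(X_1,Y)=b^*W^0+a^*,\qquad b=b^0/b^*,\qquad a=a^0-a^*b,\tag{A.10}
$$
which satisfy the normalizations in (C1). The slope is $\beta_{01}=b_Y^*/b_X^*$.

Let $Z$ be independent and uniform. Let the other covariates be undistorted, with zero coefficients, and equal to $Z$ plus independent $N(1,1)$ variables. In Case I we may also add $Z$ to $Y$, because $b_Y^0\equiv1$. Together with Theorem 4.1, this justifies the remark in Section 4. Conditions (C2)–(C4) hold once $M$ exceeds an absolute constant.

The field $\delta\Xi(\upsilon(u),q(t(u)))$ has Hölder constant $O(\delta h^{-s})=o(1)$ at order $s$. The field $\delta^2t(u)$ has Hölder constant $O(\delta^2H^{-\bar s})=o(1)$ at order $\bar s$. This gives (C1) in Case I.

In Case II we must also check the term $a^*b$ in (A.10). Here $a^*=O(\delta^2)$, so its Hölder constant at order $\alpha$ is $O(\delta^3h^{-\alpha})$. This is $o(1)$ because $\alpha\le3\gamma$, which is the only use of that restriction.

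**Step 4: the slopes are separated.** We have
$$\beta_{01}-1=\frac{\int(b_Y^0-b_X^0)\pi}{\int b_X^0\pi}.$$
Given the labels, $\pi(u)$ is independent of $b^0(u)$ and has mean $\bar\zeta^{2^d}$. The integrands at points more than $2h$ apart are independent. Hence the numerator has conditional standard deviation $O(\delta h^{d/2})=o(\delta^2)$, and the denominator tends to $\bar\zeta^{2^d}$ in probability. By (A.1),
$$\frac{\beta_{01}-1}{\delta^2}=c_*\kappa\int t(u)\,du+o_P(1).$$
By the law of large numbers over cells, the right side converges in probability under each prior. The two limits differ by $c_*\kappa\nu^{-1}\int\omega>0$.

**Step 5: a more informative experiment.** Draw $2n$ uniform points $u_i$, and accept each with probability $\pi(u_i)$. Reveal all the points, their acceptance indicators $I_i$, and a distorted observation at each accepted point. With probability tending to one, at least $n$ points are accepted, and the first $n$ form a sample from the model. The variable $Z$ and the other covariates can be simulated. It suffices to show that the priors are indistinguishable in this experiment.

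Consider the part of $[0,1]^d$ covered by cell $k$ and its assigned cubes. Its volume is of order $H^d$. Let $n_k$ be the number of points in it, and call such a point a *repeat* if it shares a cube with an earlier one. Given $n_k$, the chance of at least $L$ repeats is at most
$$\binom{n_k}{L}\{Cn_k(h/H)^d\}^L.$$
The polynomial $\binom{n_k}{L}n_k^L$ is a combination of falling factorials of orders $L,\dots,2L$. By (A.7), the chance that some cell has at least $L$ repeats is therefore at most
$$CH^{-d}\{(nh^d)^L+(n^2H^dh^d)^L\}\le Cn^{3-\eta L/2}\to0.$$

Fix a design outside this event. Every cube then contains at most $L$ points. In each cell, at most $2^dL$ assigned cubes contain two or more points.

**Step 6: the mixtures are close.** Given the labels, let $w(I)$ be the probability of the acceptance pattern $I$. Let $\mathcal L_I$ be the law of the distorted observations given that pattern. The former depends only on the labels $\tau_k$, and the latter only on the labels $v_k$. We have
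$$w(I)=E\prod_i\pi(u_i)^{I_i}\{1-\pi(u_i)\}^{1-I_i}.$$
The degree of this product in $\zeta_j$ is at most the number of points in $Q_j$. The mass and mean of $\sigma_\tau$ do not depend on $\tau$. Therefore $w(I)$ is a polynomial in $\tau_k$ of degree at most $2^dL$.

Fix all other labels, and switch the prior in cell $k$. By (A.9), the resulting change in the law of the data, at pattern $I$, is
$$\nu^{-1}w^*(I)\big(\mathcal L_I^{v_k=1}-\mathcal L_I^{v_k=0}\big),$$
where $w^*$ is the polynomial evaluated at $\tau_k=1$. Also $\sum_I|w^*(I)|\le\nu$, again by (A.9).

Suppose two accepted points lie in a cube $Q_j$ assigned to cell $k$. The product is then divisible by $\zeta_j^2$ and has degree at most $L$ in $\zeta_j$. Its integral against $\sigma_1$ is zero, so $w^*(I)=0$.

For every other pattern, an accepted point with $\omega_k>0$ shares no cube with another accepted point. Its observation is independent of all the others. By (A.1), changing $v_k$ changes its law by $O(\delta^J)$ in total variation. The joint law of the observations at the remaining points does not change.

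Switching the cells one at a time, we find that the two mixtures are at total variation distance at most $Cn\delta^J+o(1)\to0$. Suppose an estimator had error at most $n^{-r-\eta}=o(\delta^2)$ with probability at least $3/4$ throughout the class, for infinitely many $n$. By Step 4, it would give a test between the priors whose error probabilities sum to at most $1/2+o(1)$. This is a contradiction. ∎

### A.4. Proof of Theorems 3.1 and 4.1

**Step 1: upper bounds.** In $\mathcal P_A$ we may take $\gamma=\alpha$, and in $\mathcal P_M$ we may take $\alpha=\gamma$. Under (3.1), $\bar V_j=c_j+O_P(n^{-1/2})$. By (A.6) and Lemma A.1(a), the numerator in (3.2) is $2c_jc_kB_{jk}+O_P(\varepsilon_m)$. Then (A.5) gives the rate $\varepsilon_m\asymp n^{-e(s)}$.

In $\mathcal P_Z$, the step function $S_j(\lceil k_0z\rceil/k_0)$ is within $M/k_0$ of $S_j(z)$. Its covariance with $S_j(Z)$ is therefore at least $1/(2M)$. Up to a constant, it is a combination of the indicators $1(z\le i/k_0)$, with absolute coefficients summing to at most $M$. So some grid point satisfies
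$$|\mathrm{Cov}\{W_j,1(Z\le z)\}|\ge\frac1{2M^2}.$$
With probability tending to one, the absolute covariance at $\hat z_j$ is at least half this bound. The grid is finite, so the preceding argument holds simultaneously at all such grid points. Replacing the distribution function of $Z$ by $\hat F_Z$ costs $O_P(n^{-1/2})$.

**Step 2: two hypotheses.** We prove the lower bounds within $\mathcal P_A\cap\mathcal P_Z$ and $\mathcal P_M\cap\mathcal P_Z$, which suffices for both theorems. The bound $cn^{-1/2}$ follows by comparing two undistorted normal models whose slopes differ by a small multiple of $n^{-1/2}$.

Now use Case I with $s=\alpha$, or Case II with $s=\gamma$, and assume $s<d/4$. Let $U$ be uniform, and put
$$h=n^{-2/(d+4s)},\qquad\delta=c_0h^s,$$
where $c_0$ is small. Fix $J$ with $n\delta^J\to0$.

Under the null hypothesis there is no distortion, and the latent pair is $\mathsf R_{\delta\xi^*}W^0$, with $\xi^*$ independent of $W^0$. In Case I, let $\xi^*\sim N(0,I_2)$. In Case II, let the variables $e^{\delta\xi_i^*}$ be independent gamma variables with mean one and shape $k=\delta^{-2}$.

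In both cases the regression is linear, with slope $1/(1+c_*\delta^2)$. In Case II this holds because, given $e^{\delta\xi_1^*}X^0=x$, the variable $1/X^0$ is gamma with shape $k+6$ and rate $1+kx$. Its reciprocal has mean $(1+kx)/(k+5)$.

The moments of $\xi^*$ converge to those of $N(0,I_2)$. In Case II this follows from the polygamma formula for the cumulants of a log-gamma variable. Hence its moment vector $q^*$ eventually lies in $\mathcal N$.

Under the alternative, distort $W^0$ by $\mathsf R_{\delta\xi(u)}$, where $\xi(u)=\Xi(\upsilon(u),q^*)$ and $\upsilon$ is the field (A.8). Normalize by (A.10). The Hölder constant is $O(c_0)$. The slope is one in Case I. In Case II it is $1+O_P(\delta^J+\delta h^{d/2})=1+o_P(\delta^2)$, by the calculation in Step 4 of Section A.3. The two slopes are therefore separated by a multiple of $\delta^2\asymp n^{-e(s)}$.

To place both hypotheses in $\mathcal P_Z$, take $Z$ independent and uniform. Add $Z$ to both latent coordinates in Case I, and multiply both by $1+Z$ in Case II. These operations commute with $\mathsf R$, preserve the slope, and are invertible given $Z$. Append the other covariates as in Section A.3.

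**Step 3: the hypotheses are close.** Let $\bar F=E\,\mathsf R_{\delta\xi(u)}F$. The maps $\mathsf R_\xi$ are isometries of unweighted $L^1$, so in that norm (A.3) needs only a bound on $E|\xi|^J$. Thus $\bar F$ is within $O(\delta^J)$ of the null density. We may replace the null law by $\bar F^{\otimes n}$ at a cost of $o(1)$.

Condition on the design, and let $\xi'$ be an independent copy of the field $\xi$. The chi-squared divergence of the alternative mixture from $\bar F^{\otimes n}$ satisfies
$$
1+\chi^2=E\prod_i(1+\Delta_i),\qquad
\Delta_i=\int\frac{(\mathsf R_{\delta\xi(U_i)}F-\bar F)(\mathsf R_{\delta\xi'(U_i)}F-\bar F)}{\bar F}.
$$
We have $E\Delta_i=0$. The family $\mathsf R_\xi F$ is a normal location family in Case I. In Case II it is a product of gamma scale families in the coordinates $(1/x,y/x)$. Any two of the members in use thus have chi-squared divergence $O(\delta^2)$. Convexity and the Cauchy–Schwarz inequality give $|\Delta_i|\le C\delta^2$.

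Join two design points when they share a cube. The expectation above factors over the components of this graph. A singleton contributes one, and a component with at most $L$ points contributes at most $1+C\delta^4$.

Counting trees shows that a larger component occurs with probability $O\{n(nh^d)^L\}$. This tends to zero for a large fixed $L$, since $s<d/4$. By Markov's inequality, with probability at least $0.9$ there are at most $Cn^2h^d$ edges. On these events,
$$\chi^2\le\exp(Cn^2h^d\delta^4)-1=\exp(Cc_0^4)-1.$$
For small $c_0$ and large $n$, the total variation distance between the hypotheses is therefore below $1/4$. Every test has an error probability of at least $3/8$, and the separation in Step 2 gives the lower bounds. ∎

## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Cui, X., Guo, W., Lin, L. and Zhu, L. (2009). Covariate-adjusted nonlinear regression. *Ann. Statist.* **37**, 1839–1870.

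[3] Delaigle, A., Hall, P. and Zhou, W.-X. (2016). Nonparametric covariate-adjusted regression. *Ann. Statist.* **44**, 2190–2220.

[4] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[5] Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

[6] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[7] Li, F., Lin, L. and Cui, X. (2010). Covariate-adjusted partially linear regression models. *Comm. Statist. Theory Methods* **39**, 1054–1074.

[8] Milne, S. C. (1980). Peano curves and smoothness of functions. *Adv. Math.* **35**, 129–157.

[9] Park (2026), as reported in Section 1.1.2 of *Extrapolation beyond overlap: Minimax risk and model sensitivity*. arXiv:2612.45279.

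[10] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

[11] Şentürk, D. and Müller, H.-G. (2005). Covariate adjusted correlation analysis via varying coefficient models. *Scand. J. Statist.* **32**, 365–383.

[12] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

[13] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.

[14] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.

[15] Zhang, J. (2019). Partial linear models with general distortion measurement errors. *Electron. J. Stat.* **13**, 5360–5414.

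[16] Zhang, J., Lin, B. and Li, G. (2019). Nonlinear regression models with general distortion measurement errors. *J. Stat. Comput. Simul.* **89**, 1482–1504.

[17] Zhang, J., Zhou, Y., Lin, B. and Yu, Y. (2017). Estimation and hypothesis test on partial linear models with additive distortion measurement errors. *Comput. Statist. Data Anal.* **112**, 114–128.

[18] Zhao, J. and Xie, C. (2018). A nonparametric test for covariate-adjusted models. *Statist. Probab. Lett.* **133**, 65–70.
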